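# A critical p-norm for the consistency of level-triggered sampling in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work compares $p$-norm level-triggered sampling with periodic control at equal average sampling rates. The plant is an $n$-dimensional single integrator with standard Wiener noise, impulsive resets and a quadratic state cost. Meister and Allgöwer proved that periodic control is better if $p=\infty$ and $n$ is large. We decide the high-dimensional comparison for all $p\in[1,\infty]$. In every sufficiently large dimension there is exactly one break-even exponent $p_n$, with level-triggering better below it and worse above it. It satisfies $p_n=p^*+\gamma/n+o(1/n)$ with explicit constants $p^*\approx5.36$ and $\gamma\approx118$. For $1\le p\le4$, level-triggering is better in every dimension. We also prove the conjecture that the cost increases with $p$, for large $n$ and in the range $2\le p\le c\ln n$ with a constant $c>0$.

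**Index Terms:** Event-triggered control, Sampled-data control, Networked control systems, Brownian exit problems.

## I. Introduction

An event-based controller uses the state to decide when to sample. This is meant to save resources, so it should perform at least as well as a periodic controller with the same average rate. Schemes with this property are called consistent [5].

For a scalar integrator, Åström and Bernhardsson [2] showed that level-triggering reduces the periodic cost by a factor of three. In dimension $n$, triggering on the Euclidean norm is optimal and attains $n/(n+2)$ times the periodic cost [3], [4].

Other works show that consistency can fail. Meister, Aurzada, Lifshits and Allgöwer [6], [7] found this for a consensus problem with many agents and derived the asymptotic order of the costs. Meister and Allgöwer [1] traced the effect to the triggering rule. Their main theorem states that maximum norm triggering is inconsistent in all sufficiently large dimensions. Their simulations suggest the same for $p=8$, and they conjecture that performance degrades as $p>2$ grows. They leave the analysis of $p\notin\{2,\infty\}$ open, and we know of no later work that carries it out.

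We show that, in their setting, the conclusion of their theorem holds for a fixed $p\in[1,\infty]$ if and only if $p>p^*$. Here $p^*\approx5.36$ is the unique solution $p>2$ of
$$\sqrt\pi\;\Gamma\!\left(p+\tfrac12\right)=(1+p^2)\,\Gamma\!\left(\tfrac{p+1}{2}\right)^2 .$$
More precisely, for large $n$ the comparison changes sign exactly once on $[1,\infty]$, and we locate this change up to $o(1/n)$. We also prove consistency for $1\le p\le4$ in every dimension, and the conjectured monotonicity for $2\le p\le c\ln n$ in large dimensions.

On the probabilistic side, the closest results describe the variance of the $p$-norm of a Gaussian vector [8], [9]. Our Gaussian computations use the delta method, as [8] does. The additional difficulty is that the cost depends on the state at an exit time, whose law is not explicit.

Section II introduces the problem and Section III contains the results. Section IV relates them to the simulations in [1], and Section V concludes. The longer proofs are in the Appendix.

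## II. Setup and Problem Formulation

We adopt the setting of [1]. The state $x(t)\in\mathbb R^n$ obeys
$$\mathrm dx(t)=u(t)\,\mathrm dt+\mathrm dv(t),\qquad x(0)=0,\tag{1}$$
where $v$ is a standard Wiener process. The impulsive input $u$ resets the state to the origin at each sampling instant and vanishes in between. Performance is measured by
$$J:=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\big[x(t)^\top x(t)\big]\,\mathrm dt.\tag{2}$$
For $p\in[1,\infty]$ and a threshold $\Delta_p>0$, the inter-event times of level-triggering are independent copies of
$$\tau_p:=\inf\{t>0:\|v(t)\|_p\ge\Delta_p\}.\tag{3}$$
Let $J_p$ be the resulting cost, and let $J_{\rm per}(\tau)$ be the cost of periodic control with period $\tau$. We study the ratio
$$\rho_n(p):=\frac{J_p}{J_{\rm per}(\mathbb E[\tau_p])},$$
which does not depend on $\Delta_p$ [1, Lem. 4].

It is known that $\rho_n(2)=n/(n+2)$ and that $\rho_n(\infty)>1$ for large $n$ [1, Prop. 2, Thm. 1]. Our first objective is the sign of $\rho_n(p)-1$ for all other $p$. Our second objective is the following conjecture.

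**Conjecture 1** ([1, Conj. 2]). *The ratio $\rho_n(p)$ is increasing in $p>2$.*

## III. Performance Analysis

We first express the cost ratio through the direction in which the state leaves the $p$-ball. We then treat small, large and intermediate exponents, and combine the results in Theorem 1.

### A. Preliminaries

Write $|x|:=\|x\|_2$. Let $G$ be a standard Gaussian vector in $\mathbb R^n$, and let $\sigma$ be the uniform distribution on the unit sphere $\mathbb S$. The integral of $f$ against a measure $\mu$ is written $\mu(f)$, and $\mathbb V$ denotes the variance. Define
$$m_a:=\mathbb E|G_1|^a=\frac{2^{a/2}}{\sqrt\pi}\,\Gamma\!\left(\tfrac{a+1}2\right),\qquad \beta_p:=\frac{m_{2p-2}}{m_p^2},\qquad \kappa(p):=\frac4{p^2}\left(\frac{m_{2p}}{m_p^2}-1\right)-2 .$$
Note that $m_{a+2}=(a+1)m_a$ and $\kappa(2)=0$.

**Lemma 1.** *There is a $c_0>0$ such that $\kappa'(p)\ge c_0(p-2)$ for all $p\ge2$. The equation $\kappa(p)=2$ has a unique solution $p^*>2$, and $16/3<p^*<5.4$.*

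*Proof.* See Appendix A. ∎

Let $\mu_p$ be the law of the exit direction $v(\tau_p)/|v(\tau_p)|$. The next bound comes from the classical double-layer potential of a convex body, which goes back to C. Neumann.

**Lemma 2.** *For all $n\ge2$ and $p\in[1,\infty]$, we have $\mu_p\le2\sigma$.*

*Proof.* See Appendix B. ∎

### B. Periodic Control

The baseline cost is $J_{\rm per}(\tau)=n\tau/2$. By [1, Lem. 1, Props. 1 and 3],
$$\rho_n(p)=\frac{2\,\mathbb E\int_0^{\tau_p}|v(t)|^2\,\mathrm dt}{n\,\mathbb E[\tau_p]^2}=\frac{\mathbb E|v(\tau_p)|^4}{n(n+2)\,\mathbb E[\tau_p]^2}.\tag{4}$$
Put $r(\theta):=\|\theta\|_p^{-2}$ for $\theta\in\mathbb S$. Wald's identity $\mathbb E|v(\tau_p)|^2=n\mathbb E[\tau_p]$ turns (4) into
$$\rho_n(p)=\frac n{n+2}\big(1+V_n(p)\big),\qquad V_n(p):=\frac{\mathbb V[|v(\tau_p)|^2]}{\mathbb E[|v(\tau_p)|^2]^2}=\frac{\mu_p(r^2)}{\mu_p(r)^2}-1.\tag{5}$$
Thus $\rho_n(p)-1$ has the sign of $nV_n(p)-2$.

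### C. Event-Based Control

#### 1) Small Exponents

**Proposition 1.** *For every $n\ge1$ and $p\in[1,4]$, we have $\rho_n(p)<1$.*

*Proof.* Write $V=V_n(p)$. If $n\le3$, then $r$ takes its values in some interval $[a,3a]$. Integrating $(r-a)(3a-r)\ge0$ gives
$$\mu_p(r^2)\le4a\mu_p(r)-3a^2\le\tfrac43\mu_p(r)^2,$$
so $V\le1/3<2/n$.

Now let $n\ge4$. By Lemma 2,
$$\frac V{1+V}=\min_{c\in\mathbb R}\mu_p\big((1-cr)^2\big)\le2\min_{c\in\mathbb R}\sigma\big((1-cr)^2\big)=\frac{2\,\mathbb V_\sigma[r]}{\sigma(r^2)}.$$
The Lipschitz function $r$ is invariant under permutations and sign changes of the coordinates. No nonzero spherical harmonic of degree one, two or three has these symmetries. The eigenvalue of degree four is $4(n+2)$, and hence
$$\mathbb V_\sigma[r]\le\frac{\sigma(|\nabla_{\mathbb S}r|^2)}{4(n+2)}.$$
Let $F:=\sum_i|x_i|^p$ and $K:=\sum_i|x_i|^{2p-2}$. Almost everywhere on $\mathbb S$ we have $|\nabla_{\mathbb S}r|^2=4r^2(K/F^2-1)$. The claim is equivalent to $V/(1+V)<2/(n+2)$, so it suffices to show that
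$$\sigma\big(F^{-2-4/p}\,\Psi\big)>0,\qquad\Psi:=2F^2-|x|^2K.\tag{6}$$

By polar coordinates, the left side of (6) is a positive multiple of the absolutely convergent integral $\int_{\mathbb R^n}\Psi\,|x|^{4-n}e^{-F}\mathrm dx$. Since $n\ge4$, the factor $|x|^{4-n}$ is a positive mixture of the functions $e^{-s|x|^2}$ with $s\ge0$.

Fix $s$, and let $\pi_a$ be the $a$-th absolute moment of the probability density on $\mathbb R$ proportional to $e^{-sy^2-|y|^p}$. Under the corresponding product measure, the mean of $\Psi$ is
$$n\pi_{2p}+n(n-1)\big(2\pi_p^2-\pi_2\pi_{2p-2}\big).$$
It therefore remains to prove $\pi_2\pi_{2p-2}\le2\pi_p^2$.

We use the reverse Lyapunov inequality [10], [11]: if $\ell>0$ is log-concave and integrable on $(0,\infty)$, then $a\mapsto\Gamma(a+1)^{-1}\int_0^\infty y^a\ell(y)\,\mathrm dy$ is log-concave on $[0,\infty)$.

For $p\in[1,2]$, the choice $\ell(y)=e^{-sy^2-y^p}$ gives
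$$\frac{\pi_2\pi_{2p-2}}{\pi_p^2}\le\frac{2\Gamma(2p-1)}{\Gamma(p+1)^2}\le2 .$$
The last step holds because $\Gamma$ is convex, $1\le2p-1\le p+1$, and $\Gamma(p+1)\ge1=\Gamma(1)$.

For $p\in[2,4]$, we take $y^2$ as the integration variable and choose $\ell(y)=e^{-sy-y^{p/2}}$. This shows that $\pi_a/m_a$ is log-concave in $a\ge1$, so $\pi_2\pi_{2p-2}/\pi_p^2\le\beta_p$. With the digamma function $\psi$, we have $(\ln\beta_p)'=\psi(p-\frac12)-\psi(\frac{p+1}2)\ge0$. Hence $\beta_p\le\beta_4=5/3<2$. ∎

#### 2) Large Exponents

The next result contains [1, Thm. 1]. To obtain uniformity in $p$, we replace the extreme value analysis of [1] by the standard technique of bounding a density through Gaussian integration by parts.

**Proposition 2.** *There exist $P<\infty$ and $n_1$ such that $\rho_n(p)>1$ for all $n\ge n_1$ and all $p\in[P,\infty]$.*

*Proof.* Let $z(y):=\operatorname{sign}(y)(|y|-\lambda)_+$. The variable $G_1z(G_1)-z'(G_1)$ is centered. Fix $\lambda>0$ so large that its standard deviation is below $1/128$, and then fix $P$ with $m_P^{1/P}>2\lambda$. The quantity $n^{-1/p}\|G\|_p$ is nondecreasing in $p$. By the law of large numbers, for large $n$ and all $p\in[P,\infty]$,
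$$\mathbb P\big(n^{-1/p}\|G\|_p\ge2\lambda\big)\ge7/8.\tag{7}$$

Suppose that $V_n(p)\le2/n$. By Chebyshev's inequality, the set $\{|r/\mu_p(r)-1|\le\sqrt{8/n}\}$ has $\mu_p$-measure at least $3/4$. By Lemma 2, its $\sigma$-measure is at least $3/8$. Moreover, $\big||G|^2/n-1\big|\le4/\sqrt n$ with probability at least $7/8$. Since $\|G\|_p^2=|G|^2/r(G/|G|)$, there is an interval $I$ of length $8/\sqrt n$ with
$$\mathbb P\big(\ln\|G\|_p\in I\big)\ge1/4,\tag{8}$$
provided that $n$ exceeds an absolute constant.

Let $\chi(y)$ be the length of $I\cap(-\infty,y]$, and put $W(x):=\sum_iz(x_i)\,\partial_i\ln\|x\|_p$. The function $\chi(\ln\|x\|_p)$ is bounded and Lipschitz. Integration by parts and the Cauchy–Schwarz inequality give
$$\mathbb E\big[\mathbf 1_I(\ln\|G\|_p)W(G)\big]=\mathbb E\Big[\chi(\ln\|G\|_p)\sum_i\big(G_iz(G_i)-z'(G_i)\big)\Big]<\frac8{\sqrt n}\cdot\frac{\sqrt n}{128}=\frac1{16}.$$

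Almost everywhere, $\sum_i|x_i|\,\big|\partial_i\|x\|_p\big|=\|x\|_p$ and $\sum_i\big|\partial_i\|x\|_p\big|\le n^{1/p}$. Therefore $W(x)\ge(1-\lambda n^{1/p}/\|x\|_p)_+$. By (7) and (8), the left side above is at least $\frac12(\frac14-\frac18)=\frac1{16}$, which is a contradiction. ∎

#### 3) Intermediate Exponents

The factor two in Lemma 2 is too coarse to locate the transition. We therefore estimate the increments of $\rho_n$ with a relative error that stays small however close the two exponents are.

**Proposition 3.** *Let $P_n=o(\ln n)$ and $\varepsilon>0$. As $n\to\infty$, uniformly in $2\le p<q\le P_n$,*
$$\rho_n(q)-\rho_n(p)=\frac{\kappa(q)-\kappa(p)}n\Big(1+O(n^{-1/2+\varepsilon})\Big).\tag{9}$$
*In particular, $n(\rho_n(p)-1)\to\kappa(p)-2$ for each fixed $p\in[2,\infty)$.*

*Proof.* See Appendix C. ∎

This proves Conjecture 1 on a range that grows with the dimension.

**Corollary 1.** *There is a $c>0$ such that $\rho_n$ is strictly increasing on $[2,c\ln n]$ for all sufficiently large $n$.*

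*Proof.* Otherwise, there are strictly increasing dimensions $n_k$ such that strict monotonicity fails on $[2,k^{-1}\ln n_k]$. Set $P_{n_k}:=k^{-1}\ln n_k$, and set $P_n:=6$ for all other $n$. Then (9) and Lemma 1 give a contradiction. ∎

At $p=p^*$ the term of order $1/n$ vanishes, so the next term decides the comparison.

**Proposition 4.** *We have $\rho_n(p^*)=1-b/n^2+o(n^{-2})$, where the constant $b>0$ is given in (22).*

*Proof.* See Appendix D. ∎

#### 4) All Exponents

We can now state the main result.

**Theorem 1.** *Consider system (1) with impulsive resets, cost (2) and triggering rule (3). There exists an $n_0$ such that, for every $n\ge n_0$, there is an exponent $p_n\in(4,\infty)$ with*
$$\begin{aligned}J_p&<J_{\rm per}(\mathbb E[\tau_p])&&\text{for }1\le p<p_n,\\ J_p&=J_{\rm per}(\mathbb E[\tau_p])&&\text{for }p=p_n,\\ J_p&>J_{\rm per}(\mathbb E[\tau_p])&&\text{for }p_n<p\le\infty.\end{aligned}$$
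*As $n\to\infty$,*
$$p_n=p^*+\frac\gamma n+o\!\left(\frac1n\right),\qquad\gamma:=\frac b{\kappa'(p^*)}>0 .$$
*Consequently, for fixed $p$ and all sufficiently large $n$, periodic control is strictly better if $p\in(p^*,\infty]$, and level-triggering is strictly better if $p\in[1,p^*]$.*

*Proof.* Take $P\ge6$ as in Proposition 2, and let $n$ be large. By Propositions 1 and 2, $\rho_n<1$ on $[1,4]$ and $\rho_n>1$ on $[P,\infty]$. By (9) and Lemma 1, $\rho_n$ is continuous and strictly increasing on $[2,P]$. This yields $p_n$ and the three cases.

Proposition 4 gives $\rho_n(p^*)<1$ for large $n$, so $p_n>p^*$. Applying (9) to these two exponents, we obtain
$$\kappa(p_n)-\kappa(p^*)=n\big(1-\rho_n(p^*)\big)(1+o(1))=\frac bn(1+o(1)).$$
Since $\kappa$ is strictly increasing on $[2,\infty)$ and $\kappa'(p^*)>0$, the expansion of $p_n$ follows. The last statement holds because $p_n>p^*$ for large $n$ and $p_n\to p^*$. ∎

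**Remark 1.** Maximum norm triggering is decentralized, since each coordinate is compared with the threshold separately. For finite $p$, the rule couples all coordinates. Theorem 1 thus shows that the loss of consistency found in [1], [6], [7] also occurs for centralized rules with smooth, strictly convex triggering regions.

## IV. Comparison with Simulation

We report no new simulations, but evaluate the formulas above. They give $p^*\approx5.361$, $b\approx160$ and $\gamma\approx118$, as well as the following limits.

| $p$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| $\lim_{n\to\infty} n(\rho_n(p)-1)$ | $-2$ | $-1.83$ | $-1.33$ | $-0.45$ | $1.02$ | $7.43$ |

The smallest integer exponent that is inconsistent in high dimensions is therefore $p=6$.

Theorem 1 confirms the inconsistency for $p=8$ suggested by the Monte Carlo study in [1]. That study places the crossing near $n=70$, while solving $p^*+\gamma/n=8$ gives $n\approx45$. The two-term expansion should thus not be used as an accurate prediction at such moderate dimensions.

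## V. Conclusion

For the single integrator with quadratic cost, we have determined which $p$-norms give consistent level-triggering in high dimensions. They are exactly those with $p\le p^*$, and each sufficiently large dimension has a single break-even exponent. For $p\le4$, consistency holds in every dimension.

We have not computed $n_0$ or the constant $c$ in Corollary 1. It remains open whether the exponents $4<p\le p^*$ are consistent in every dimension, and whether Conjecture 1 holds outside the range of Corollary 1.

## Appendix

### A. Proof of Lemma 1

Let $M(p):=m_{2p}/m_p^2=\sqrt\pi\,\Gamma(p+\frac12)/\Gamma(\frac{p+1}2)^2$ and $L:=\ln M$. The duplication formula and the convexity of $\psi'$ give
$$L''(p)=\tfrac14\psi'\!\left(\tfrac p2+\tfrac14\right)+\tfrac14\psi'\!\left(\tfrac p2+\tfrac34\right)-\tfrac12\psi'\!\left(\tfrac p2+\tfrac12\right)\ge0 .$$
Since $M(2)=3$ and $L'(2)=\psi(\frac52)-\psi(\frac32)=\frac23$, we have $L'\ge\frac23$ and $M\ge3e^{2(p-2)/3}$ for $p\ge2$.

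Now $\kappa'=4M\zeta/p^3$ with $\zeta:=pL'-2+2/M$. Here $\zeta(2)=0$ and $\zeta'=L'(1-2/M)+pL''\ge2/9$. As $M/p^3$ is bounded away from zero, the bound on $\kappa'$ follows. Finally, evaluating the Gamma function gives $\kappa(16/3)=1.96\ldots$ and $\kappa(5.4)=2.05\ldots$ ∎

### B. Proof of Lemma 2

Let $D:=\{\|x\|_p<\Delta_p\}$, with outer unit normal $\mathbf n$, and let $B\subset\partial D$ be relatively open. For $x\in D$, let $\omega(x)$ be the $\sigma$-measure of the directions whose ray from $x$ leaves $D$ through $B$. By convexity,
$$\omega(x)=\frac1{|\mathbb S|}\int_B\frac{(y-x)^\top\mathbf n(y)}{|y-x|^n}\,\mathrm dS(y).\tag{10}$$
Hence $\omega$ is harmonic in $D$, with values in $[0,1]$.

Fix $y_0\in B$ and a supporting hyperplane at $y_0$ with outer unit normal $e$. If $\theta^\top e>0$, the ray from $x$ in direction $\theta$ leaves $D$ within distance $|x-y_0|/\theta^\top e$ of $x$. It therefore leaves through $B$ once $x$ is close enough to $y_0$. Fatou's lemma gives $\liminf_{x\to y_0}\omega(x)\ge1/2$.

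By bounded martingale convergence,
$$\omega(0)=\mathbb E\Big[\lim_{t\uparrow\tau_p}\omega(v(t))\Big]\ge\tfrac12\,\mathbb P\big(v(\tau_p)\in B\big).$$
This is the claim for open subsets of $\mathbb S$. Outer regularity extends it to Borel sets. ∎

### C. Proof of Proposition 3

We may assume $P_n\ge6$. For $a\ge0$ and $p\ge2$, define
$$S_a(x):=\frac1{nm_a}\sum_i|x_i|^a,\qquad\xi_a:=S_a-1,\qquad N_p:=S_p^{1/p},\qquad U_p:=S_2-N_p^2,$$
with $S_0=1$. Choose the thresholds so that $\tau_p$ is the exit time from $D_p:=\{N_p<1\}$, and put $X_p:=v(\tau_p)$. By Jensen's inequality, $S_2\le m_p^{2/p}=O(p)$ on $D_p$. Thus $|x|\le n$ on $D_p$ for $p\le P_n$ and large $n$.

For the generator $\mathcal A:=\frac12\sum_i\partial_i^2$ and $a,a'\ge2$, we have
$$\mathcal AS_a=\frac a2S_{a-2},\qquad\nabla S_a^\top\nabla S_{a'}=\frac{aa'\,m_{a+a'-2}}{n\,m_am_{a'}}S_{a+a'-2}.\tag{11}$$
The occupation density of $v$ is $\mathcal G(y):=2|y|^{2-n}/((n-2)|\mathbb S|)$. Hence every $0$-homogeneous $g\ge0$ satisfies
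$$\mathbb E\int_0^\infty(g\mathbf 1_{D_p})(v(t))\,\mathrm dt\le\frac{n^2}{n-2}\,\mathbb E[g(G)].\tag{12}$$

We write $O^*(\delta)$ for a quantity that is $O(n^\varepsilon\delta)$ for every $\varepsilon>0$, uniformly in the exponents considered. In particular, $e^{O(P_n)}=O^*(1)$. We write $f\prec\delta$ if $\|f(G)\|_{L^k}=O^*(\delta)$ for every fixed $k$. Such bounds can be multiplied by Hölder's inequality, and added or integrated by Minkowski's inequality. By Markov's inequality, $f\prec\delta$ implies
$$\big\|(f\mathbf 1_{\{|f|>n^\varepsilon\delta\}})(G)\big\|_{L^3}=O(\delta n^{-k})\quad\text{for all fixed }\varepsilon,k>0.\tag{13}$$

**Step 1: Gaussian estimates.** For $0\le a\le2P_n$, both $\xi_a(G)$ and $\partial_a\xi_a(G)$ are averages of $n$ independent centered variables. By Stirling's formula, these variables have $L^k$ norms $e^{O(P_n)}$ for fixed $k$. The Marcinkiewicz–Zygmund inequality gives $\xi_a,\ \partial_a\xi_a\prec n^{-1/2}$.

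Let $p\in[2,P_n]$. The Chernoff bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, yields
$$\mathbb P\big(S_p(G)\le\tfrac12\big)\le\exp\!\big(-nm_p^2/(8m_{2p})\big)=\exp\big(-n^{1-o(1)}\big).$$
Also $S_p^{-1}\le m_pS_2^{-p/2}$. Since $nS_2(G)$ is chi-square distributed, this upper bound has $L^k$ norm $e^{O(p\ln p)}$. The Cauchy–Schwarz inequality now gives $S_p^{-1}\prec1$. Consequently, the Taylor expansions of order $j$ in $\xi_p$ of $\ln S_p$, and of $S_p^\alpha$ for bounded $\alpha$, have remainders $\prec n^{-(j+1)/2}$.

Direct differentiation gives
$$\begin{aligned}\partial_pU_p&=S_p^{2/p}\Big(\frac2{p^2}\ln S_p-\frac{2\,\partial_p\xi_p}{pS_p}\Big),\\ \partial_{x_i}U_p&=\frac2n\Big(x_i-S_p^{2/p-1}\frac{|x_i|^{p-2}x_i}{m_p}\Big),\\ \mathcal AU_p&=1-S_p^{2/p-1}S_{p-2}+\frac{(p-2)\beta_p}nS_p^{2/p-2}S_{2p-2}.\end{aligned}$$
Put $Y_p:=\xi_2-\frac2p\xi_p$. The preceding estimates show that
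$$\partial_pY_p\prec n^{-1/2},\qquad\partial_p(U_p-Y_p)\prec n^{-1},\qquad\partial_p\partial_{x_i}U_p\prec n^{-1},\qquad\partial_p\mathcal AU_p\prec n^{-1/2}.$$
Integrating in the exponent, we obtain for $p,q\in[2,P_n]$
$$\begin{gathered}U_q-U_p,\quad|\nabla(U_q-U_p)|,\quad\mathcal A(U_q-U_p)\ \prec\ |q-p|\,n^{-1/2},\\ (U_q-U_p)-(Y_q-Y_p)\prec|q-p|\,n^{-1}.\end{gathered}\tag{14}$$
Since $U_2=Y_2=0$, these bounds also apply to $U_p$ itself, with the factor $p-2$.

**Step 2: Comparison of exit laws.** Let $f$ be positively homogeneous of degree $d\in\{2,4\}$ and $C^2$ away from the origin, with $\mathcal Af\prec\delta$. We claim that
$$\mathbb E[f(X_q)]-\mathbb E[f(X_p)]=O^*(\delta s),\qquad s:=|q-p|\,n^{-1/2}.\tag{15}$$

Let $\eta:=\min(\tau_p,\tau_q)$, and define a finite measure on $D_q$ by $\nu(g):=\mathbb E\int_\eta^{\tau_q}g(v(t))\,\mathrm dt$. The process never returns to the origin, so Dynkin's formula gives
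$$\mathbb E[f(X_q)]-\mathbb E[f(v(\eta))]=\nu(\mathcal Af).$$
By symmetry in $p$ and $q$, it suffices to bound this expression.

Put $Z:=1-N_q(v(\eta))^2\ge0$. If $Z>0$, then $\eta=\tau_p$ and $Z=\big((U_q-U_p)N_p^{-2}\big)(X_p)$. The function on the right is $0$-homogeneous. Lemma 2 and (14) therefore give $\|Z\|_{L^{3/2}}=O^*(s)$. Moving radially shows that $v(\eta)$ lies within distance $nZ$ of $\partial D_q$.

Suppose $x\in D_q$ has distance $\varrho$ from $\partial D_q$. By convexity, $D_q$ lies in a half-space whose boundary has distance $\varrho$ from $x$. Let $x^*$ be the reflection of $x$ in that boundary. Since $|y-x^*|\le|y-x|+2\varrho$, the Green function of $D_q$ at $(x,y)$ is at most
$$\mathcal G(y-x)-\mathcal G(y-x^*)\le\frac{2n\varrho}{|y-x|}\,\mathcal G(y-x).$$
For $0$-homogeneous $g\ge0$, the strong Markov property, Hölder's inequality and (12) yield
$$\begin{aligned}\nu(g)&\le2n^2\,\mathbb E\int_{D_q}\frac{Z\,g(y)}{|y-v(\eta)|}\,\mathcal G(y-v(\eta))\,\mathrm dy\\ &\le2n^2\|Z\|_{L^{3/2}}\Big(\int_{|y|\le2n}|y|^{-3/2}\mathcal G(y)\,\mathrm dy\Big)^{2/3}\Big(\frac{n^2}{n-2}\Big)^{1/3}\|g(G)\|_{L^3}\\ &\le n^3s\,\|g(G)\|_{L^3}\end{aligned}$$
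for large $n$. The last step uses that the integral in parentheses equals $4\sqrt{2n}/(n-2)$.

Together with (13), this shows for every $0$-homogeneous $g\prec\delta'$ and every $\varepsilon>0$ that
$$\nu(|g|)\le n^\varepsilon\delta'\,\nu(1)+O(\delta's).\tag{16}$$
Dynkin's formula for $N_q^2=S_2-U_q$ gives $\nu(1)=\mathbb E[Z]+\nu(\mathcal AU_q)$. The function $\mathcal AU_q$ is $0$-homogeneous and $\prec n^{-1/2}$, so (16) implies $\nu(1)=O^*(s)$.

Finally, on $D_q$ we have $|\mathcal Af|\le|\mathcal Af|\,N_q^{2-d}$. This majorant is $0$-homogeneous and $\prec\delta$. A second use of (16) proves (15).

**Step 3: Increments.** For $j=1,2$, let $a_j(p):=\mathbb E[U_p(X_p)^j]$. Since $|X_p|^2=n(1+U_p(X_p))$,
$$V_n=\frac{a_2-a_1^2}{(1+a_1)^2}.\tag{17}$$
Let $2\le p<q\le P_n$ and $\vartheta:=(q-p)(q-2)$. We split
$$a_j(q)-a_j(p)=\mathbb E\big[(U_q^j-U_p^j)(X_q)\big]+\Big(\mathbb E[U_p^j(X_q)]-\mathbb E[U_p^j(X_p)]\Big).$$
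By (14) and the product rule, $\mathcal A(U_q^2-U_p^2)\prec\vartheta/n$ and $\mathcal A(U_p^2)\prec(p-2)^2/n$. Thus (15) lets us drop the term in parentheses and replace $X_q$ by $X_2$ in the first term. The error is $O^*((q-p)/n)$ for $j=1$ and $O^*(\vartheta n^{-3/2})$ for $j=2$.

The vector $X_2$ has the law of $G/N_2(G)$, so the remaining term is $\mathbb E[((U_q^j-U_p^j)S_2^{-j})(G)]$. By (14), it equals $\mathbb E[(Y_q^j-Y_p^j)(G)]$ up to errors of the same orders. Moreover, $\mathbb E[Y_p(G)]=0$. Since $\operatorname{Cov}(G_1^2,|G_1|^p/m_p)=p$, we also have $\mathbb E[Y_p(G)^2]=\kappa(p)/n$. Hence
$$\begin{aligned}a_1(q)-a_1(p)&=O^*\big((q-p)/n\big),\\ a_2(q)-a_2(p)&=\frac{\kappa(q)-\kappa(p)}n+O^*(\vartheta n^{-3/2})=O^*(\vartheta/n).\end{aligned}$$
As $a_j(2)=0$, it follows that $a_j(p)=O^*((p-2)^j/n)$. Substituting into (17) gives
$$V_n(q)-V_n(p)=\frac{\kappa(q)-\kappa(p)}n+O^*(\vartheta n^{-3/2}).$$
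By Lemma 1, $\kappa(q)-\kappa(p)\ge c_0\vartheta/2$. Together with (5), this proves (9). The limit for fixed $p$ follows from $\rho_n(2)=n/(n+2)$. ∎

### D. Proof of Proposition 4

We keep the notation of Appendix C and fix $p=p^*$. Write $N:=N_p$, $D:=D_p$, $\hat G:=G/N(G)$ and $M_3:=m_{3p}/m_p^3$. The definition of $p^*$ gives
$$m_{2p}/m_p^2=p^2+1,\qquad\beta:=\beta_p=\frac{p^2+1}{2p-1}.$$

We compare the occupation of $D$ before $\tau_p$ with its total occupation. Define
$$H(f):=\mathbb E\int_{\tau_p}^\infty(f\mathbf 1_D)(v(t))\,\mathrm dt,\qquad h:=H(1),\qquad A:=\mathbb E[N(G)^{-2}].$$
Recall that $v(t)$ has the law of $\sqrt t\,G$, and that $\mathbb E[(S_2f)(G)]=(1+d/n)\mathbb E[f(G)]$ for integrable $d$-homogeneous $f$. This gives
$$\mathbb E[\tau_p]=A-h,\qquad\frac2n\,\mathbb E\int_0^{\tau_p}|v|^2\,\mathrm dt=\Big(1-\frac4n\Big)\mathbb E[N(G)^{-4}]-2h-2H(\xi_2).$$
By (4),
$$(\rho_n(p)-1)(A-h)^2=\mathbb V[N(G)^{-2}]-\frac4n\mathbb E[N(G)^{-4}]+2(A-1)h-h^2-2H(\xi_2).\tag{18}$$

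**Step 1: Gaussian terms.** The second, third and fourth moments of $\xi_p(G)$ are
$$\frac{p^2}n,\qquad\frac{M_3-3p^2-1}{n^2},\qquad\frac{3p^4}{n^2}+O(n^{-3}).$$
Expanding $(1+\xi_p)^{-2/p}$ and $(1+\xi_p)^{-4/p}$ to third order, with the remainder bounds of Appendix C, gives
$$\begin{gathered}A=1+\frac{p+2}n+o(n^{-1}),\qquad\mathbb E[N(G)^{-4}]=1+\frac{2p+8}n+o(n^{-1}),\\ \mathbb V[N(G)^{-2}]=\frac4n+\frac{p+2}{n^2}\Big(10p+12-\frac{4(M_3-3p^2-1)}{p^3}\Big)+o(n^{-2}).\end{gathered}\tag{19}$$

**Step 2: Concentration of $H$.** Let $\Phi\in C^1(\mathbb R^n)$ vanish on $\partial D$ and be $C^2$ away from the origin, with bounded second derivatives on $D\setminus\{0\}$. The formulas of Dynkin and Green give
$$\mathbb E\int_0^{\tau_p}\mathcal A\Phi(v)\,\mathrm dt=-\Phi(0),\qquad\int_D\mathcal G\,\mathcal A\Phi\,\mathrm dy=-\Phi(0)+\frac12\int_{\partial D}\mathcal G\,\partial_{\mathbf n}\Phi\,\mathrm dS.$$
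The law of $\hat G$ is given by (10) with $x=0$. On $\partial D$, the normal is parallel to $\nabla S_p$, and $y^\top\nabla S_p(y)=p$. Subtracting the two identities therefore yields
$$H(\mathcal A\Phi)=\frac n{p(n-2)}\,\mathbb E\big[(S_2\,\nabla S_p^\top\nabla\Phi)(\hat G)\big].\tag{20}$$

Put $w:=1-N^2$, which takes values in $[0,1]$ on $D$. By (12) and (13), every $0$-homogeneous $g\prec\delta$ satisfies
$$H(w^j|g|)\le n^\varepsilon\delta\,H(w^j)+O(\delta n^{-k})\tag{21}$$
for fixed $j\ge0$ and $\varepsilon,k>0$. We have $-\mathcal Aw=1-\mathcal AU_p$ with $\mathcal AU_p\prec n^{-1/2}$. On $D$, the function $|\nabla w|^2$ is bounded by the $0$-homogeneous function $4\beta n^{-1}S_{2p-2}N^{2-2p}\prec n^{-1}$.

Applying (20) to $\Phi=-w$ and to $\Phi=w^{j+1}$ with $j\ge1$ gives
$$H(1-\mathcal AU_p)=\frac{2\beta}{n-2}\mathbb E\big[(S_2S_{2p-2})(\hat G)\big],\qquad H\big(w^j(1-\mathcal AU_p)\big)=\frac j2H\big(w^{j-1}|\nabla w|^2\big).$$
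By (21) and induction on $j$,
$$h=\frac{2\beta}n(1+o(1)),\qquad H(w^j)=O^*(n^{-1-j}).$$
On $D$ we have $|\xi_a|\le|S_aN^{-a}-1|+\max(1,a/2)\,w$, and the first summand vanishes for $a=p$. Use (21) once more, on powers of that summand. Under the probability measure $H/h$, every fixed $L^k$ norm of $\xi_a$ is then $O^*(n^{-1/2})$, and that of $\xi_p$ is $O^*(n^{-1})$.

**Step 3: The term $H(\xi_2)$.** Let $\varphi:=\xi_2(1-\xi_{p-2})-\xi_p/p$ and $\Phi:=\xi_p\varphi$. These functions are $C^2$ because $p>4$. By (11) and Step 2, the three terms of $\mathcal A\Phi$ satisfy
$$\varphi\,\mathcal A\xi_p\simeq\frac p2\xi_2-\frac12\xi_p,\qquad\nabla\xi_p^\top\nabla\varphi\simeq\frac{p(2-\beta)}n,\qquad\xi_p\,\mathcal A\varphi\simeq\frac12\xi_p,$$
where $\simeq$ denotes equality up to $O^*(n^{-3/2})$ in $L^1(H/h)$. With $\hat\xi_a:=\xi_a(\hat G)$, identity (20) becomes
$$\frac p2H(\xi_2)+\frac{2p\beta(2-\beta)}{n^2}=\frac{p\beta}{n-2}\,\mathbb E\big[\hat\xi_2(1+\hat\xi_2+\hat\xi_{2p-2}-\hat\xi_{p-2})\big]+o(n^{-2}).$$
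Here $\mathbb E[\hat\xi_2]=(1-2/n)A-1=p/n+o(n^{-1})$. Also, $\hat\xi_a$ equals $(\xi_a-\frac ap\xi_p)(G)$ up to $O^*(n^{-1})$ in $L^2$, so
$$n\,\mathbb E[\hat\xi_2\hat\xi_a]\to2a+\frac2p-\frac2p\cdot\frac{m_{p+a}}{m_pm_a}.$$
For $a=2$, $a=2p-2$ and $a=p-2$, the last fraction equals $p+1$, $M_3/((3p-1)\beta)$ and $(p-1)\beta$, respectively. Therefore
$$n^2H(\xi_2)\to2\beta(3p-2)+\Big(8-\frac4p\Big)\beta^2-\frac{4M_3}{p(3p-1)}.$$

**Step 4: The sign.** Insert this limit, (19) and $nh\to2\beta$ into (18). We obtain $n^2(\rho_n(p)-1)\to-b$, where
$$b=\frac{4(p^2+5p-2)}{p^3(3p-1)}M_3+8\beta(p-2)+\Big(20-\frac8p\Big)\beta^2-\frac{4(p+2)(3p^2+1)}{p^3}-(10p^2+24p-8).\tag{22}$$
The function $a\mapsto m_{3a}/m_a^3$ is increasing for $a>0$, since its logarithmic derivative is $\frac32\big[\psi(\frac{3a+1}2)-\psi(\frac{a+1}2)\big]$. Its value at $a=16/3$ is approximately $3419$. As $16/3<p<5.4$, we get $M_3>3400$ and $\beta>3$. Bounding the five terms of (22) separately gives
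$$b>300+80+166-18-414>0.\qquad∎$$
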